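\documentclass[letterpaper,10pt,journal,twoside]{IEEEtran}
\usepackage{theorem}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\theoremstyle{change}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
{\theorembodyfont{\rmfamily}\newtheorem{remark}[definition]{Remark}}
{\theorembodyfont{\rmfamily}\newtheorem{example}[definition]{Example}}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{A short proof of Kato-stability for a class of
port-Hamiltonian systems with a moving interface}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kilian, Maschke, Mironchenko and Wirth proved a uniform
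quasi-dissipativity estimate, and hence Kato-stability, for two pairs of
conservation laws joined at a moving interface. They assume dissipative
boundary conditions, zero interface flow, and diagonal $\cC^1$ energy
densities that are proportional and agree at a reference point. We obtain
their estimate, with an explicit constant, by integrating one scalar
function by parts. An example shows that Kato-stability can fail if the
densities are not proportional.
\end{abstract}

\section{Introduction}

Port-Hamiltonian models describe a physical system through the energy it
stores and the power it exchanges with its surroundings. For linear
conservation laws on an interval, this leads to an equation
\[
  \dot x(t)=\cJ(\cQ x(t)),\qquad x(0)=x_0,
\]
on a Hilbert space. Here $\cJ$ is a formally skew-symmetric differential
operator, and the matrix function $\cQ$, the \emph{energy density},
determines the norm. Dissipative boundary conditions yield a contraction
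semigroup for this norm \cite{Gorrec2005,Jacob2012}.

Diagne and Maschke \cite{Diagne2013} extended the formalism to two media
separated by a moving interface. For an interface at rest, generation of
a contraction semigroup was characterized in \cite{Kilian2022,KMMW25}.
When the interface moves, the energy norm changes with it, and the
generators belonging to different positions have to be compared in a
common norm. This problem was taken up in
\cite[Section~5.4.6]{Kilian2022} and by Kilian, Maschke, Mironchenko and
Wirth in \cite{KMMW23}. Under the assumptions (A1) and (A2) recalled
below, the main theorem of the latter paper
\cite[Theorem~III.2]{KMMW23} states that the generators are uniformly
quasi-dissipative in one fixed energy norm. Kato-stability follows
\cite[Corollary~III.3]{KMMW23}. We are not aware of a later proof.

\textbf{Contribution.}
This note gives a simpler proof of that theorem. The point is that, under
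(A1), the reference density and the current density differ by a
\emph{scalar} weight. The weight can jump only at the interface, and
there the power flux is zero. In Section~\ref{sec:formulation}, we
describe the model and prove the three facts about the flux that we need.
In Section~\ref{sec:stability}, we deduce the theorem and its corollary.
No result of \cite{Kilian2022,KMMW25,KMMW23} is used: the theorem needs
only calculus and linear algebra, and the corollary also needs linear
ordinary differential equations and the Hille--Yosida theorem.
Section~\ref{sec:counterexample}, which is not needed for these proofs,
exhibits two non-proportional densities and a $\cC^1$ interface motion
for which Kato-stability fails.

Weighted energies are a classical tool for hyperbolic systems, see
\cite{Bastin2016}. Multiplier and local energy methods for
port-Hamiltonian systems can be found in \cite{Mora2024,Gernandt2025}.
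The proof in \cite{KMMW23} also integrates by parts, and it exploits the
same cancellations at the interface and at the reference point. Our
contribution is the reduction of its matrix computations to a single
scalar identity.

\textbf{Notation.}
The symbols $L^2$, $H^1$, $\cC^1$ and $\cC_c^\infty$ have their usual
meaning, and $|\cdot|$ is the Euclidean norm. Symmetric matrices are
ordered as quadratic forms, and $I_2$ is the identity on $\R^2$.
One-sided limits at $l$ are written $y(l^\pm)$. A prime is the derivative
in the space variable $z$, taken separately on the two sides of the
interface. We write $\rho(A)$ for the resolvent set of $A$ and
$R(\lambda,A)=(\lambda-A)^{-1}$.

\section{Port-Hamiltonian Formulation}
\label{sec:formulation}

We work with the model of \cite{KMMW23}. Fix $a<0<b$, put
$X=L^2([a,b],\R^2)$, and let
\[
  P_1=\begin{bmatrix}0&-1\\-1&0\end{bmatrix},\qquad
  \Sigma=\begin{bmatrix}0&I_2\\I_2&0\end{bmatrix}.
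\]
The two media have measurable symmetric densities
$\cQ^\pm\colon[a,b]\to\R^{2\times2}$ with $mI_2\le\cQ^\pm\le MI_2$ almost
everywhere, where $0<m\le M$. For an interface at $l\in(a,b)$, let $c_l$
be the indicator function of $(l,b]$ and set
\begin{align*}
  \cQ_l&=(1-c_l)\cQ^-+c_l\cQ^+,\\
  \langle x,y\rangle_{\cQ_l}&=\frac12\int_a^b y^\top\cQ_l x\,dz .
\end{align*}
The associated norm $\|\cdot\|_{\cQ_l}$ is equivalent to the $L^2$-norm.
The choice $l=0$ gives the reference norm $\|\cdot\|_{\cQ_0}$.

Let $D(\cJ_l)$ consist of all $u=(u_1,u_2)\in X$ that are of class $H^1$
on $(a,l)$ and on $(l,b)$ and satisfy $u_2(l^-)=u_2(l^+)$. For such $u$,
put $\cJ_lu=P_1u'$ and define the \emph{boundary} and \emph{interface
port variables}
\begin{align*}
  f_\partial&=\tfrac1{\sqrt2}P_1\big(u(b)-u(a)\big), & f_I&=u_2(l),\\
  e_\partial&=\tfrac1{\sqrt2}\big(u(b)+u(a)\big), &
  e_I&=u_1(l^-)-u_1(l^+).
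\end{align*}
Given $W_B\in\R^{2\times4}$ and $r\in\R$, the port-Hamiltonian operator
is
\[
  A_{\cQ_l}x=\cJ_l(\cQ_lx).
\]
Its domain is the set of $x\in X$ for which $u=\cQ_lx$ lies in $D(\cJ_l)$
and satisfies
\[
  f_I=re_I,\qquad
  W_B\begin{bmatrix}f_\partial\\e_\partial\end{bmatrix}=0 .
\]

For $x\in D(A_{\cQ_l})$ and $u=\cQ_lx$, we call
\[
  p=\tfrac12u^\top P_1u=-u_1u_2
\]
the \emph{power flux} of $x$. It is of class $H^1$ on each side of $l$.
The following properties are standard, cf.\ \cite{Gorrec2005} and
\cite[Chapter~7]{Jacob2012}. We include the proof so that nothing has to
be imported.

\begin{lemma}\label{lem:flux}
Suppose that $r=0$, $\rank W_B=2$ and $W_B\Sigma W_B^\top\ge0$. Then the
power flux of every $x\in D(A_{\cQ_l})$ satisfies
\begin{equation}\label{eq:flux}
  p'=x^\top\cQ_lA_{\cQ_l}x,\quad p(l^\pm)=0,\quad p(b)\le p(a).
\end{equation}
\end{lemma}

\begin{IEEEproof}
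The first claim is the product rule $p'=u^\top P_1u'$. The second holds
because $u_2(l)=f_I=0$.

For the third, let $v=(f_\partial,e_\partial)\in\R^4$, so that $W_Bv=0$
and $v^\top\Sigma v=2(p(b)-p(a))$. Split $W_B=[\,W_1\;\;W_2\,]$ into
square blocks. Since
\[
  (W_1+W_2)(W_1+W_2)^\top=W_BW_B^\top+W_B\Sigma W_B^\top>0,
\]
there is $y\in\R^2$ with $(W_1+W_2)^\top y=f_\partial+e_\partial$. Then
$h=v-\Sigma W_B^\top y$ has the form $(\xi,-\xi)$, and therefore
\[
  0\ge h^\top\Sigma h
  =v^\top\Sigma v+y^\top W_B\Sigma W_B^\top y\ge v^\top\Sigma v .
\]
\end{IEEEproof}

\section{Stability of the Family of Generators}
\label{sec:stability}

Now let the interface follow a path $l\colon[0,\tau]\to(a,b)$, where
$0<\tau<\infty$, and put $A(t)=A_{\cQ_{l(t)}}$. In \cite{KMMW23} the path
is of class $\cC^1$. Its regularity plays no role in this section.

\begin{definition}[{\cite[Section~5.2]{Pazy1983}}]\label{def:kato}
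Generators $A(t)$, $t\in[0,\tau]$, of $C_0$-semigroups form a
\emph{Kato-stable} family with constants $K\ge1$ and $\omega\in\R$ if
every $\lambda>\omega$ lies in every $\rho(A(t))$ and
\begin{equation}\label{eq:kato}
  \|R(\lambda,A(t_k))\cdots R(\lambda,A(t_1))\|
  \le K(\lambda-\omega)^{-k}
\end{equation}
whenever $\lambda>\omega$, $k\in\N$ and $0\le t_1\le\dots\le t_k\le\tau$.
\end{definition}

The hypotheses of \cite{KMMW23} are as follows.

\medskip
\noindent\textbf{(A1)} $\cQ^\pm=\diag(q_{11}^\pm,q_{22}^\pm)$ are of
class $\cC^1$, and the quotients $q_{11}^+/q_{11}^-$ and
$q_{22}^+/q_{22}^-$ agree on $[a,b]$ and equal $1$ at $z=0$.

\smallskip
\noindent\textbf{(A2)} $r=0$, $\rank W_B=2$ and $W_B\Sigma W_B^\top\ge0$.
\medskip

From (A1) we use only the following consequence, obtained by taking
$\kappa=q_{11}^+/q_{11}^-$.

\medskip
\noindent\textbf{(P)} $\cQ^+=\kappa\cQ^-$ for some
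$\kappa\in\cC^1([a,b],(0,\infty))$ with $\kappa(0)=1$.
\medskip

The next theorem therefore contains \cite[Theorem~III.2]{KMMW23}.

\begin{theorem}\label{thm:main}
Assume (P) and (A2), and let $L=\max_{[a,b]}|\kappa'|/\kappa$. Then for
every $\omega\ge LM/2$,
\begin{equation}\label{eq:main}
  \langle A(t)x,x\rangle_{\cQ_0}\le\omega\|x\|_{\cQ_0}^2
\end{equation}
for all $t\in[0,\tau]$ and $x\in D(A(t))$. In particular, (A1) and (A2)
imply \eqref{eq:main} for some $\omega>0$.
\end{theorem}

\begin{IEEEproof}
Write $l=l(t)$. By (P) we have $\cQ_l=\kappa^{c_l}\cQ^-$, so
\[
  \cQ_0=w\,\cQ_l,\qquad w=\kappa^{\,c_0-c_l}.
\]
The exponent takes values in $\{-1,0,1\}$, vanishes at $a$ and $b$, and
changes only at $0$ and $l$. As $\kappa(0)=1$, the weight $w$ is
continuous and piecewise $\cC^1$ on each side of $l$, with $w(a)=w(b)=1$
and $|w'|\le Lw$.

The power flux of $x$ obeys
$|p|\le\frac12|\cQ_lx|^2\le\frac M2x^\top\cQ_lx$. Integrating by parts on
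each side of $l$ and using \eqref{eq:flux}, we get
\begin{align*}
  2\langle A(t)x,x\rangle_{\cQ_0}
  &=\int_a^b wp'\,dz
   =p(b)-p(a)-\int_a^b w'p\,dz\\
  &\le\frac{LM}2\int_a^b w\,x^\top\cQ_lx\,dz
   =LM\|x\|_{\cQ_0}^2 .
\end{align*}
\end{IEEEproof}

For comparison, the proof in \cite{KMMW23} starts from the generation
theorem for a fixed interface and distinguishes three cases according to
the sign of $l(t)$. In the two nontrivial cases it expands
$(\cQ^\pm x)'$, introduces an auxiliary matrix function, checks its
symmetry, and bounds two remainders by separate matrix inequalities. It
also has to rewrite the interface condition in terms of $x$. These steps
disappear above because $x$ and $\cQ^\pm$ are never differentiated
separately. The densities themselves need be neither diagonal nor
continuous.

We turn to \cite[Corollary~III.3]{KMMW23}. Here, too, the generation
theorem for a fixed interface can be avoided. We use the familiar device
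of solving the resolvent equation as an ordinary differential equation,
cf.\ \cite[Chapter~7]{Jacob2012}.

\begin{corollary}\label{cor:kato}
Assume (P) and (A2), and let $\omega\ge LM/2$. On
$(X,\|\cdot\|_{\cQ_0})$, each $A(t)$ generates a $C_0$-semigroup $S_t$
with $\|S_t(s)\|\le e^{\omega s}$ for $s\ge0$, and
$(A(t))_{t\in[0,\tau]}$ is Kato-stable with constants $K=1$ and $\omega$.
\end{corollary}

\begin{IEEEproof}
Let $l=l(t)$ and $\lambda>\omega$. By \eqref{eq:main} and the
Cauchy--Schwarz inequality,
\begin{equation}\label{eq:lower}
  (\lambda-\omega)\|x\|_{\cQ_0}\le\|(\lambda-A(t))x\|_{\cQ_0}
\end{equation}
for $x\in D(A(t))$. Given $g\in X$, the equation $(\lambda-A(t))x=g$
means that $u=\cQ_lx$ solves
\[
  u'=P_1(\lambda\cQ_l^{-1}u-g)
\]
on each side of $l$, subject to the four scalar conditions
\[
  u_2(l^-)=u_2(l^+)=0,\qquad
  W_B\begin{bmatrix}f_\partial\\e_\partial\end{bmatrix}=0 .
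\]
The differential equation is linear with bounded coefficients. For each
value of $(u(a),u(b))\in\R^4$ it has exactly one solution of class $H^1$
on each side of $l$. The four conditions thus form a square linear system
for $(u(a),u(b))$, whose matrix does not depend on $g$. By
\eqref{eq:lower}, this system has only the zero solution when $g=0$. So
it is solvable for every $g$.

Hence $\lambda\in\rho(A(t))$ and
$\|R(\lambda,A(t))\|\le(\lambda-\omega)^{-1}$. Multiplying these bounds
gives \eqref{eq:kato} with $K=1$. The domain of $A(t)$ is dense, since it
contains $\cQ_l^{-1}\varphi$ for all
$\varphi\in\cC_c^\infty((a,b)\setminus\{l\},\R^2)$. Finally, by the
Hille--Yosida theorem \cite[Section~1.3]{Pazy1983}, a densely defined
operator with this resolvent bound for all $\lambda>\omega$ generates a
$C_0$-semigroup of norm at most $e^{\omega s}$.
\end{IEEEproof}

\begin{remark}\label{rem:normalization}
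If the condition $\kappa(0)=1$ is deleted from (P), the family is still
Kato-stable under (A2), possibly with other constants. To see this, pick
a positive $\sigma\in\cC^1([a,b],\R)$ with $\sigma(a)=1$ and
$\sigma(b)=\kappa(b)$, and use the reference density $\sigma\cQ^-$ in
place of $\cQ_0$. The weight becomes $w=\sigma\kappa^{-c_l}$. It is
$\cC^1$ on each side of $l$ and equals $1$ at $a$ and $b$. Both proofs
then apply with $L$ replaced by $L+\max|\sigma'|/\sigma$. Returning to
the equivalent norm $\|\cdot\|_{\cQ_0}$ affects only the constant $K$ in
\eqref{eq:kato}.
\end{remark}

\section{A Counterexample}
\label{sec:counterexample}

The example in \cite[Section~IV]{KMMW23} shows that \eqref{eq:main} may
fail without (A1). It leaves open whether Kato-stability can fail as
well. We show that it can. The mechanism is the amplification of waves in
a medium that changes in time, which is well known in other settings
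\cite{Morgenthaler1958,Colombini1979}.

\begin{example}
Assume (A2), and take $[a,b]=[-2,2]$, $\tau=1$ and
\[
  \cQ^-=I_2,\quad \cQ^+=\diag(2,\tfrac12),\quad l(t)=t^3\sin(1/t),
\]
with $l(0)=0$. This path is of class $\cC^1$. By Lemma~\ref{lem:flux},
$\langle A(t)x,x\rangle_{\cQ_{l(t)}}\le0$ on $D(A(t))$. The proof of
Corollary~\ref{cor:kato}, carried out for fixed $t$ in the norm
$\|\cdot\|_{\cQ_{l(t)}}$, shows that $A(t)$ generates a $C_0$-semigroup
$S_t$.

Suppose that the family is Kato-stable. We may use the $L^2$-norm, and we
denote the corresponding constants by $K$ and $\omega$. The exponential
formula $S_t(s)x=\lim_{n\to\infty}(\frac nsR(\frac ns,A(t)))^nx$, see
\cite[Section~1.8]{Pazy1983}, turns \eqref{eq:kato} into
\begin{equation}\label{eq:products}
  \|S_{t_k}(s)\cdots S_{t_1}(s)\|\le Ke^{\omega ks}
\end{equation}
for $s>0$ and $t_1\le\dots\le t_k$.

Put $B^\pm=P_1\cQ^\pm$. Then $(B^\pm)^2=I_2$ and $B^-B^+=\cQ^+$. On the
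whole real line, d'Alembert's formula gives the solution operators of
$\dot x=B^\pm x'$ as $T^\pm(s)=C_s+E_sB^\pm$, where
\begin{align*}
  (C_sx)(z)&=\tfrac12\big(x(z+s)+x(z-s)\big),\\
  (E_sx)(z)&=\tfrac12\big(x(z+s)-x(z-s)\big).
\end{align*}
The contractions $C_s$ and $E_s$ commute with each other and with
constant matrices, and $E_s^2=C_s^2-I$. Thus $G_s=T^-(s)T^+(s)$ is
bounded uniformly in $s$, and
\begin{equation}\label{eq:G}
  G_s=-\cQ^++\big[C_s(I_2+\cQ^+)+E_s(B^-+B^+)\big]C_s .
\end{equation}

Fix $N\in\N$. Choose $t_1<\dots<t_{2N}$ with $l(t_j)<0$ for odd $j$ and
$l(t_j)>0$ for even $j$, and let $\delta=\min_j|l(t_j)|$. On
$(-\delta,\delta)$, the density $\cQ_{l(t_j)}$ equals $\cQ^+$ for odd $j$
and $\cQ^-$ for even $j$. Take a nonzero
$\varphi\in\cC_c^\infty((-\frac\delta2,\frac\delta2),\R)$ and set
\[
  x_s(z)=\varphi(z)\cos\Big(\frac{\pi z}{2s}\Big)
  \begin{bmatrix}1\\0\end{bmatrix}.
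\]
Waves travel with speed one in both media. So if $2Ns<\delta/2$, the
whole-line solution starting at $x_s$ stays smooth and compactly
supported in $(-\delta,\delta)$ during $2N$ alternating steps of length
$s$. In step $j$ it is a classical solution of the Cauchy problem for
$A(t_j)$. By uniqueness,
\[
  S_{t_{2N}}(s)\cdots S_{t_1}(s)x_s=G_s^Nx_s .
\]

Now let $s\to0$. Then $\|x_s\|_{L^2}^2\to\frac12\|\varphi\|_{L^2}^2>0$.
Moreover, $C_sx_s\to0$ in $L^2$, because
\[
  |(C_sx_s)(z)|\le\tfrac12|\varphi(z-s)-\varphi(z+s)| .
\]
Since $\cQ^+x_s=2x_s$, formula \eqref{eq:G} gives $(G_s+2)x_s\to0$. The
uniform bound on $G_s$ then yields $G_s^Nx_s-(-2)^Nx_s\to0$. Comparison
with \eqref{eq:products} shows that $2^N\le K$. As $N$ was arbitrary,
this is a contradiction, and the family is not Kato-stable.
\end{example}

\section{Conclusions}

The main theorem of \cite{KMMW23} follows from a weighted balance for the
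scalar power flux. Besides the port conditions (A2), the argument needs
only that the two densities differ by a $\cC^1$ scalar factor equal to
one at the reference point. For Kato-stability this normalization can be
dropped, whereas proportionality cannot be dropped in general. We have
not addressed the question, raised in \cite{KMMW23}, of when the
operators $A(t)$ generate an evolution family.

\end{document}
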